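# On the optimal order of convergence for solving analytic equations without a rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider real analytic systems $f(x)=0$ whose solution set $S$ has codimension $s\ge2$ and satisfies an error bound $\mathrm d(x,S)^L\le c\|f(x)\|$. We determine the best R-order per evaluation that a deterministic method, using values of $f$ and $f'$ in exact arithmetic, can guarantee on this class. As $L\to\infty$, it is
$$1+\Theta\big((\log\log L/\log L)^{s-1}\big),$$
with constants depending only on $s$. In the same model, a single method attains an R-order greater than one on every analytic system on a cube that has a solution.

*2020 Mathematics Subject Classification.* 65H10, 65Y20, 32B10.

*Key words and phrases.* Singular equations, underdetermined systems, Hölderian error bound, optimal order of convergence.

## 1. Introduction

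Let $I:=(-1,1)$, let $n\ge2$, and let $f:I^n\to\mathbb R^m$ be real analytic. We study the least squares problem
$$\min_{x\in I^n}\ \phi(x):=\|f(x)\|^2 \tag{1.1}$$
when $S:=\{x\mid f(x)=0\}$ is nonempty.

For $m\le n$, Bao, Guu, Wang, Hu and Li [3] proved that a truncated Gauss-Newton method converges locally to a point of $S$ with any prescribed order $\nu\in(1,2]$, provided that $f'$ has full row rank at a solution. Their proof goes through the case $L=1$ of the error bound
$$\mathrm d(x,S)^L\le c\,\|f(x)\|. \tag{1.2}$$
Without a rank condition, an analytic map still satisfies (1.2) locally for some $L$, by the Łojasiewicz inequality (see [4]). This raises the question of what order of convergence remains possible when $L$ is large.

For $L=1$, the Levenberg-Marquardt method converges quadratically [15]; see also [16] for Jacobians of constant rank on $S$. Superlinear convergence persists for $L$ close to one [2]. At singular zeros, however, Newton's method is typically linear at best [8]. In one variable, Schröder's iterations [13] have an order that is independent of the multiplicity. In several variables, quadratic convergence can be restored by deflation [9, 11, 12], which uses derivatives whose order grows with the singularity; the overhead in [11] is polynomial in the multiplicity. Special methods exist for corank one [7, 10]. Upper bounds on the attainable order are classical for regular zeros [5, 14]. We know of no matching bounds for singular systems.

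We use the following model. A *method* chooses points of $I^n$ one at a time and receives $f$ and $f'$ at each; this counts as one *evaluation*. After $N$ evaluations it outputs a point $\hat x^N\in I^n$. It is deterministic, computes exactly, and has unlimited memory. If $\hat x^N\to z\in S$, its *order* on $f$ is the R-order per evaluation,
$$\liminf_{N\to\infty}\Big(\log\frac1{\|\hat x^N-z\|}\Big)^{1/N}.$$
Otherwise its order is defined to be $1$. Let $\mathcal F(m,n,s,L)$ be the class of analytic maps $f:I^n\to\mathbb R^m$ with $\dim S=n-s$ that satisfy (1.2) on $I^n$ for some $c$. Let $\nu^*(m,n,s,L)$ be the supremum of the orders that a single method can guarantee on this class.

Our main result, Theorem 4.3, states that for $2\le s\le n$, $m\ge1$ and all large $L$,
$$c_s\Big(\frac{\log\log L}{\log L}\Big)^{s-1}\le\log\nu^*(m,n,s,L)\le C_s\Big(\frac{\log\log L}{\log L}\Big)^{s-1}. \tag{1.3}$$
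Thus, in the long run, doubling the number of correct digits costs $\Theta((\log L/\log\log L)^{s-1})$ evaluations in the worst case. The exponent is governed by the codimension of $S$, whatever the numbers of equations and unknowns. At an isolated zero of multiplicity $\mu$, the cost is polylogarithmic in $\mu$ for fixed $n$. Already for two equations in two unknowns, it cannot be made independent of $\mu$.

The left inequality in (1.3) comes from the following scheme. It depends on a finite list $\pi$ of rational data, which includes a basis of $\mathbb R^n$ and an integer $d<n$. Subscripts denote coordinates in this basis. The inner iteration $\mathrm{Locate}_k$ is defined in section 3 and uses only values of $\phi$.

**Algorithm 1.1**

*Step 0:* Choose $\pi$, $K\ge16$, a point $x^0$ and $\theta_0\in(0,\frac12]$. Put $B:=\lceil(\log K)^{1/n}\rceil$ and $i:=0$.

*Step 1:* Put $x^{i+1}_k:=x^i_k$ for $k\le d$. For $k=d+1,\dots,n$, compute
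$$x^{i+1}_k:=\mathrm{Locate}_k\big((x^{i+1}_1,\dots,x^{i+1}_{k-1}),\ \theta_i,\ 3B,\ 0\big).$$

*Step 2:* Put $\theta_{i+1}:=\theta_i^B$, increase $i$ by one, and return to Step 1.

For every zero of an analytic map $f\not\equiv0$, isolated or not, there are data for which Algorithm 1.1 converges locally to a point of $S$. The R-order per iteration is at least $B\ge2$, and each iteration uses a bounded number of evaluations (Theorem 3.3). The data can be found by trial (Corollary 3.4). All these results are asymptotic, and no claim of practical efficiency is made.

The form of (1.3) can be understood from the system
$$x_2-g(x_1)=0,\qquad (x_1-z_1)^L+a(x)(x_2-g(x_1))^2=0,$$
with $g$, $a$ and $z_1$ unknown. An evaluation with $|x_1-z_1|\approx\delta$ reveals little about $z_1$ unless it lies within about $\delta^{L/2}$ of the curve $x_2=g(x_1)$. Getting so close takes about $\log L$ evaluations. A further $\log L$ evaluations there give derivatives of high order, which multiply the number of digits by a power of $\log L$. Each additional codimension nests this process once more.

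Several ingredients are classical. Eliminating variables through centers of root clusters and weighted orders comes from resolution of singularities; see [1, 4]. Sums of roots are obtained from logarithmic derivatives as in [6], and the high-order correction is Schröder's [13]. Elimination and Schröder's iteration were combined for corank one in [7]. Perturbing a problem by a function that vanishes at all earlier evaluation points is the standard way to bound orders, as in [5].

Section 2 constructs coordinates adapted to a singular zero. Section 3 analyzes Algorithm 1.1, and section 4 proves that its order is optimal in the sense of (1.3).

## 2. Preliminaries and auxiliary results

We write $x_{<k}:=(x_1,\dots,x_{k-1})$, and similarly $x_{\le k}$. The *$J$-jet* of a function at a point is its Taylor polynomial of degree $J$. The notation $a\lesssim b$ means $|a|\le Cb$, where $C$ may depend on $f$ and on the discrete parameters, but not on the points or radii involved.

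Fix $x^*\in S$ and assume $f\not\equiv0$. For the analysis we translate $x^*$ to the origin and extend $\phi$ holomorphically to a complex neighborhood.

For $k=n,n-1,\dots$ in turn, we construct a basis vector $e_k$ and a real analytic germ $c_k(x_{<k})$ with $c_k(0)=0$. Suppose that this has been done for all indices $j>k$, and put $y_j:=x_j-c_j(x_{<j})$. In the coordinates $(x,y)=(x_1,\dots,x_k,y_{k+1},\dots,y_n)$, the function $\phi$ becomes
$$\Phi_k(x,y)=\sum_\beta a_\beta(x)y^\beta .$$
Given a vector $\omega=(\omega_{k+1},\dots,\omega_n)$ of positive integers, assign to $x^\alpha y^\beta$ the weight $|\alpha|+\omega\cdot\beta$. Let $p(\omega)$ be the least weight occurring in $\Phi_k$, and let $H_\omega$ be the sum of the terms of that weight. Note that $p(\omega)>0$.

For $k<n$, the preceding stage also supplies a finite set $\Omega_k$ of such vectors, with
$$H_\omega(0,\cdot)\not\equiv0\quad\text{for each }\omega\in\Omega_k. \tag{2.1}$$
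Define
$$\rho_k(x):=\max\big\{|a_\beta(x)|^{1/(p(\omega)-\omega\cdot\beta)}\ \big|\ \omega\in\Omega_k,\ \omega\cdot\beta<p(\omega)\big\}. \tag{2.2}$$
If $\rho_k\equiv0$, we stop and put $d:=k$. This happens at $k=0$ at the latest. Since $\beta=0$ occurs in (2.2), we then have
$$\phi=0\quad\text{on the manifold }\{y_{d+1}=\dots=y_n=0\}. \tag{2.3}$$

If $k<n$ and $\rho_k\not\equiv0$, let $\alpha_k$ be the minimum of $\operatorname{ord}_0(a_\beta)/(p(\omega)-\omega\cdot\beta)$ over the pairs in (2.2). Let it be attained at $\omega=\omega^*$, and put
$$w_k:=\lfloor\alpha_k\rfloor,\qquad \Omega_k':=w_k\Omega_k\cup(w_k+1)\Omega_k,\qquad \omega^k:=(w_k+1)\omega^* .$$
For $k=n$, let $\omega^n$ be the empty vector and put $\Omega'_n:=\{\omega^n\}$.

**Lemma 2.1.** *Suppose that the construction has not stopped at $k$. Then $H_{\omega^k}(0,\cdot)\equiv0$. If $k<n$, then $w_k\ge1$ and $p(w_k\omega)=w_kp(\omega)$ for each $\omega\in\Omega_k$.*

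*Proof.* For $k=n$, the assertion follows from $\phi(0)=0$. Let $k<n$. The definition of $p(\omega)$ gives $\alpha_k\ge1$. Every monomial of $\Phi_k$ satisfies $|\alpha|\ge w_k(p(\omega)-\omega\cdot\beta)$. Hence $p(w_k\omega)\ge w_kp(\omega)$, and (2.1) gives equality.

Since $\alpha_k<w_k+1$, we have $p(\omega^k)<(w_k+1)p(\omega^*)$. Every monomial of $\Phi_k$ that is free of $x$ has $\omega^k$-weight at least $(w_k+1)p(\omega^*)$, so it does not occur in $H_{\omega^k}$. □

Write $H:=H_{\omega^k}$. Each monomial of $H$ involves $x$, so the polynomial $x\cdot\nabla_xH$ is nonzero. Choose a rational point $(e_k,\tau^k)\in\mathbb Q^k\times\mathbb Q^{n-k}$, with all entries nonzero, at which neither $x\cdot\nabla_xH$ nor any $H_\omega$ with $\omega\in\Omega_k'$ vanishes. Replace the $k$th basis vector by $e_k$. This linear change of $x_1,\dots,x_k$ preserves all weights and only re-expresses the objects already constructed.

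Put $q_k:=p(\omega^k)$ and $h_k:=H(e_k,\tau^k)$, and define
$$g_k(x,u):=\Phi_k\big(x+ue_k,\ (\tau^k_ju^{\omega_j^k})_{j>k}\big).$$
Then $g_k(0,u)=u^{q_k}(h_k+O(u))$. Integration over a small circle around $u=0$ therefore defines a real analytic germ
$$b_k(x):=\frac1{2\pi \mathrm i}\oint\log\frac{g_k(x,u)}{h_ku^{q_k}}\,du. \tag{2.4}$$
It is minus the sum of the $q_k$ small zeros of $g_k(x,\cdot)$.

We have $b_k(0)=0$. Moreover, $\partial_{x_k}g_k(0,u)=u^{q_k-1}(\partial_{x_k}H(e_k,\tau^k)+O(u))$, so
$$\partial_{x_k}b_k(0)=\partial_{x_k}H(e_k,\tau^k)/h_k\ne0. \tag{2.5}$$
We define $c_k$ by $b_k(x_{<k},c_k(x_{<k}))=0$, and set
$$\Omega_{k-1}:=\{(1,\omega)\mid\omega\in\Omega_k'\}.$$
Neither the substitution $x_k=y_k+c_k(x_{<k})$ nor its inverse lowers weights. Consequently,
$$p((1,\omega))=p(\omega),\qquad H_{(1,\omega)}(0,y_k,y)=H_\omega(y_ke_k,y). \tag{2.6}$$
For $\omega\in\Omega'_k$, the last polynomial is nonzero at $(1,\tau^k)$. Thus (2.1) holds for $\Omega_{k-1}$, and the construction can continue.

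The list $\pi$ consists of $d$, the basis, and all the $w_k,q_k,\omega^k,\tau^k$. We call it *adapted* to $(f,x^*)$. With $W_{kj}:=w_kw_{k+1}\cdots w_{j-1}$, the construction gives
$$W_{kj}\le\omega^k_j\le2^nW_{kj}\qquad(d<k<j\le n). \tag{2.7}$$
For $x\in\mathbb C^k$ near $0$, put
$$\sigma_k(x):=\max\{\rho_{k-1}(x_{<k}),\ |x_k-c_k(x_{<k})|\}.$$

**Proposition 2.2.** *The following assertions hold near the origin.*

(i) *For $d<k<n$, we have $\rho_k(x)\lesssim\sigma_k(x)^{w_k}$.*

(ii) *For $d<k\le n$, there is $\varepsilon>0$ such that*
$$\ell_k(x,u,\eta):=\log\frac{\Phi_k\big(x+ue_k,\ (\tau_j^ku^{\omega^k_j}(1+\eta_j))_{j>k}\big)}{h_ku^{q_k}}$$
*is holomorphic, with $|\ell_k|\le1$, on the set where $\|x\|<\varepsilon$, $\|\eta\|<\varepsilon$ and $\sigma_k(x)/\varepsilon<|u|<\varepsilon$.*

(iii) *If $\|x\|^L\lesssim\|f(x)\|$ for real $x$ near $0$, then $d=0$ and $w_1\cdots w_{n-1}\le L$.*

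*Proof.* (i) Take a pair $(\omega,\beta)$ in (2.2), and put $D:=w_k(p(\omega)-\omega\cdot\beta)$. Expand
$$a_\beta(x)=\sum_{l\ge0} a_{(l,\beta)}(x_{<k})\,y_k^l .$$
The vector $(1,w_k\omega)$ belongs to $\Omega_{k-1}$, and its least weight is $w_kp(\omega)$ by Lemma 2.1 and (2.6). Hence $|a_{(l,\beta)}|\le\rho_{k-1}^{D-l}$ for $l<D$. The remaining terms sum to $O(|y_k|^D)$. Thus $a_\beta\lesssim\sigma_k^D$, which proves (i).

(ii) Put $\omega':=(1,\omega^k)\in\Omega_{k-1}$ and $Z:=(1+y_k/u,\ (\tau^k_j(1+\eta_j))_{j>k})$. In terms of the coefficients of $\Phi_{k-1}$, the numerator divided by $u^{q_k}$ equals
$$\sum_\beta a_\beta(x_{<k})\,u^{\omega'\cdot\beta-q_k}Z^\beta .$$
The terms with $\omega'\cdot\beta<q_k$ contribute $O(\sigma_k/|u|)$, by (2.2). Those with $\omega'\cdot\beta>q_k$ contribute $O(|u|)$, by absolute convergence. By (2.6), the remaining terms contribute $h_k+O(\|x\|+\|\eta\|+\sigma_k/|u|)$. For small $\varepsilon$, the sum is within $|h_k|/2$ of $h_k$, and (ii) follows.

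(iii) The zero is isolated, so $d=0$ by (2.3). Consider the real curve $y_2=\dots=y_n=0$, parametrized by $x_1$. Repeated use of (i) gives $\rho_{n-1}\lesssim|x_1|^{w_1\cdots w_{n-1}}$ along it. The pair $\omega=(1)$, $\beta=0$ in (2.2) gives $\phi\le\rho_{n-1}^{\operatorname{ord}_0\phi}$ there, and $\operatorname{ord}_0\phi\ge2$. Comparison with $|x_1|^{2L}\lesssim\phi$ proves (iii). □

## 3. Local convergence analysis of Algorithm 1.1

We always take $K\ge\max\{16,\ w_{d+1}\cdots w_{n-1}\}$. Fix an outer iteration $i$, and write
$$\theta:=\theta_i,\qquad t_{d+1}:=\theta,\qquad t_{k+1}:=t_k^{1/4}.$$
Put $B_n:=2$, and $B_k:=B$ for $k<n$.

The two procedures below call each other. Both return a $J$-jet that approximates $c_k$, and the integer $A$ prescribes the accuracy. They manipulate only jets with real coefficients. The functions behind these jets are identified in Lemma 3.1.

**Procedure** $\mathrm{Locate}_k(x',R,A,J)$, where $x'\in\mathbb R^{k-1}$.

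*Step 1:* Put $r:=t_k$ and $x_k:=x^i_k$.

*Step 2:* While $r>R$, replace $x_k$ by $\mathrm{Refine}_k((x',x_k),r,2B_k,0)$, and then replace $r$ by $\max\{R,r^{B_k}\}$.

*Step 3:* Return $\mathrm{Refine}_k((x',x_k),R,A,J)$.

**Procedure** $\mathrm{Refine}_k(x,r,A,J)$, where $x\in\mathbb R^k$.

*Step 0:* Put $M:=2A+2$, $J':=J+3M+1$ and $A':=4(2^n+A+1)$. Let $\Gamma$ be the polynomial of degree $2M+1$ with $\Gamma(-1)=1$, a double zero at $0$, and simple zeros at the remaining integers in $[-M,M]$.

*Step 1:* Put $\Psi_{\le k}(\xi,u):=\xi+ue_k$. For $j=k+1,\dots,n$, call
$$\mathrm{Locate}_j\big(\Psi_{<j}(x,r),\ r^{W_{kj}/4},\ A',\ J'\big).$$
Regard the output as the jet of a function $\hat c_j$ at $\Psi_{<j}(x,r)$, and put
$$\Psi_j(\xi,u):=\hat c_j(\Psi_{<j}(\xi,u))+\tau^k_ju^{\omega^k_j}.$$
This determines the $J'$-jet of $\Psi$ at $(x,r)$.

*Step 2:* Evaluate $\phi$ on the grid $\Psi(x,r)+r^{q_k+A+1}\{0,\dots,J'\}^n$, and form the tensor-product interpolant. Compose its $J'$-jet at $\Psi(x,r)$ with that of $\Psi$. Regard the result as the jet of a function $G(\xi,u)$ at $(x,r)$.

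*Step 3:* Compute the $(J+M)$-jet at $x$ of
$$\hat b(\xi):=r\,\big[\Gamma(u\partial_u)\log G\big](\xi,r),$$
and put $v_0:=\hat b(x)$.

*Step 4:* By series reversion, compute the $(J+M)$-jet of the solution $X(\xi',v)$ of $\hat b(\xi',X)=v$ with $X(x_{<k},v_0)=x_k$. Return the $J$-jet at $x_{<k}$ of
$$\hat c_k(\xi'):=\sum_{l=0}^M\frac{(-v_0)^l}{l!}\,\partial_v^lX(\xi',v_0). \tag{3.1}$$

The recursion has at most $n$ levels, and $A',J'$ are affine in $A,J$. Hence all values of $A,J,J'$ that occur are at most a constant, depending only on $n$, times $B$. In particular, only finitely many values occur. Also $A\ge2$ in every call.

Now let $\pi$ be adapted to $(f,x^*)$. Fix small numbers $\delta_{d+1},\dots,\delta_n>0$, each sufficiently small relative to the next, and put
$$D_k(r):=\{\xi'\in\mathbb C^{k-1}\mid\|\xi'\|<\delta_k,\ \rho_{k-1}(\xi')<r^2\}.$$
An *$(r,A)$-approximant* of $c_k$ is a holomorphic function $\hat c$ on $D_k(r)$ with $|\hat c-c_k|\le r^A$ throughout $D_k(r)$.

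Let $z$ be the point with $z_{\le d}=x^0_{\le d}$ and $y_j(z)=0$ for all $j>d$. By (2.3), $z\in S$. We shall maintain the conditions
$$x^i_{\le d}=z_{\le d},\qquad|y_j(x^i)|\le\theta_i^3\quad(j>d), \tag{3.2}$$
which imply $\|x^i-z\|\lesssim\theta_i^3$. A call $\mathrm{Locate}_k(x',r,A,J)$ is *legal* if
$$r\le t_k,\qquad x'\in D_k(r),\qquad\|x'-z_{<k}\|\le t_k^3. \tag{3.3}$$
A call $\mathrm{Refine}_k((x',x_k),r,A,J)$ is *legal* if (3.3) holds and $|x_k-c_k(x')|\le r^2$.

**Lemma 3.1.** *Assume (3.2), with $\theta$ and $\|z\|$ sufficiently small. Then every legal call of either procedure is well defined and returns the $J$-jet at $x'$ of an $(r,A)$-approximant of $c_k$.*

*Proof.* We use downward induction on $k$, treating $\mathrm{Refine}_k$ first. Let
$$E:=\{(\xi,u)\mid \xi_{<k}\in D_k(r),\ |\xi_k-c_k(\xi_{<k})|<r^{3/2},\ |u-r|<r/2\}.$$
This open set contains $(x,r)$. On $E$ we have $\sigma_k(\xi)\le r^{3/2}$ and $\sigma_k(\xi+ue_k)\lesssim r$.

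We claim, successively for $j=k+1,\dots,n$, that $\Psi_{\le j}$ is holomorphic on $E$ and satisfies
$$\rho_{j-1}(\Psi_{<j})\lesssim r^{W_{kj}},\qquad \Psi_j-c_j(\Psi_{<j})=\tau_j^ku^{\omega^k_j}\big(1+O(r^{A+1})\big). \tag{3.4}$$
For $j=k+1$, the first estimate follows from Proposition 2.2(i).

Suppose that the first estimate holds for $j$, and put $R_j:=r^{W_{kj}/4}$. Then $R_j\le t_j$. For small $r$, the first estimate and the choice of the $\delta$'s give $\Psi_{<j}(E)\subset D_j(R_j)$. Since the functions $c_l$ are Lipschitz, we also have
$$\|\Psi_{<j}(x,r)-z_{<j}\|\lesssim t_k\le t_j^4 .$$
The call in Step 1 is therefore legal. By induction, its output is the jet of an $(R_j,A')$-approximant $\hat c_j$, and this defines $\Psi_j$ on all of $E$. By (2.7),
$$R_j^{A'}\le r^{\omega_j^k+A+1},$$
which gives the second estimate in (3.4). It follows that $\sigma_j(\Psi_{\le j})\lesssim r^{W_{kj}}$. If $j<n$, Proposition 2.2(i) now gives the first estimate for $j+1$. This proves the claim.

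The grid in Step 2 lies within $O(t_k)$ of $z$ and has mesh $h:=r^{q_k+A+1}$. Interpolation reproduces the Taylor polynomial of degree $J'$, and the Taylor remainder is $O(h^{J'+1})$ on the grid. Thus each coefficient of the computed jet has error $O(h)$. Equivalently, this jet is the exact jet of a function $\tilde\phi$ that differs from $\phi$ by a polynomial of degree at most $J'$ with coefficients $O(h)$.

We may therefore take $G:=\tilde\phi\circ\Psi$ on $E$. By (3.4), Proposition 2.2(ii) and Cauchy's estimate in $\eta$,
$$\log\frac{G(\xi,u)}{h_ku^{q_k}}=\ell_k(\xi,u,0)+O(r^{A+1})\quad\text{on }E. \tag{3.5}$$

Expand $\ell_k(\xi,u,0)=\sum_{l\in\mathbb Z}\lambda_l(\xi)u^l$ on the annulus $r^{3/2}/\varepsilon<|u|<\varepsilon$. By (2.4), $\lambda_{-1}=b_k$. Cauchy's estimate gives
$$|\lambda_l|\le\varepsilon^{-l},\qquad|\lambda_{-l}|\le(r^{3/2}/\varepsilon)^l\qquad(l\ge0).$$
The operator $\Gamma(u\partial_u)$ annihilates constants and $\log u$, and multiplies $u^l$ by $\Gamma(l)$. Apply it to (3.5) at $u=r$, using Cauchy's estimate on $|u-r|<r/2$ for the error term. We obtain
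$$\hat b(\xi)=b_k(\xi)+r\sum_{|l|>M}\Gamma(l)\lambda_l(\xi)r^l+O(r^{A+1})=b_k(\xi)+O(r^{A+1}). \tag{3.6}$$

Write $\xi':=\xi_{<k}$. By (2.5), (3.6) and $A\ge2$,
$$\hat b(\xi)=\kappa(\xi')\,(\xi_k-c_k(\xi'))+O(r^3),$$
where $|\kappa|$ lies between two positive constants. By Rouché's theorem, there is $\kappa_0>0$ such that, for $\xi'\in D_k(r)$ and $|v|<\kappa_0r^{3/2}$, the equation $\hat b(\xi',X)=v$ has exactly one root with $|X-c_k(\xi')|<r^{3/2}/2$. This root is simple, so $X(\xi',v)$ is holomorphic. By (3.6),
$$X(\xi',0)=c_k(\xi')+O(r^{A+1}).$$

Legality gives $v_0=O(r^2)$ and $X(x_{<k},v_0)=x_k$, so this is the function expanded in Step 4. Formula (3.1) is its Taylor polynomial in $v$ about $v_0$, evaluated at $v=0$. By Cauchy's estimate, the remainder is $O(r^{3/2}r^{(M+1)/2})$. Hence $\hat c_k-c_k=O(r^{A+1})$ on $D_k(r)$, and $\hat c_k$ is an $(r,A)$-approximant when $\theta$ is small.

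Finally, consider a legal call $\mathrm{Locate}_k(x',R,A,J)$. By (3.2) and (3.3), we have $|x_k^i-c_k(x')|\lesssim t_k^3$. Also $D_k(R)\subset D_k(r)$ for $r\ge R$. So the first call of $\mathrm{Refine}_k$ is legal. Each pass of the loop leaves an error of at most $r^{2B_k}$, which makes the next call legal. The last call gives the required output. □

**Lemma 3.2.** *Put $\Lambda:=\log K$. For any list $\pi$ with $w_{d+1}\cdots w_{n-1}\le K$, adapted or not, one iteration of Algorithm 1.1 uses at most*
$$C\Lambda\,(\Lambda/\log\Lambda)^{n-2} \tag{3.7}$$
*evaluations, where $C$ depends only on $n$.*

*Proof.* By induction on $k$, every radius used at level $k$ is at least $\theta^{w_{d+1}\cdots w_{k-1}}$, and so at least $\theta^K$. Also $t_k\le\theta^{4^{-n}}$. The loop in $\mathrm{Locate}_k$ therefore makes at most $\lceil\log(4^nK)/\log B_k\rceil$ passes. This is $O(\Lambda)$ for $k=n$, and $O(\Lambda/\log\Lambda)$ for $k<n$.

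Each grid has $O(B^n)=O(\Lambda)$ points. Inside the loop of $\mathrm{Locate}_n$ we have $(A,J)=(4,0)$, so those grids have $O(1)$ points. Thus the maximal cost $N_k$ of a call of $\mathrm{Locate}_k$ satisfies
$$N_n\le C\Lambda,\qquad N_k\le C\frac{\Lambda}{\log\Lambda}\Big(\Lambda+\sum_{j>k}N_j\Big).$$
Hence $N_k=O(\Lambda(\Lambda/\log\Lambda)^{n-k})$.

The loop of $\mathrm{Locate}_{d+1}$ is empty, because $R=\theta=t_{d+1}$. One iteration therefore costs at most $C\Lambda+2\sum_{j\ge d+2}N_j$, which gives (3.7). □

We can now state the local result, in which analyticity replaces the rank assumption.

**Theorem 3.3.** *Let $f\not\equiv0$ be analytic, let $x^*\in S$, and let $\pi$ be adapted to $(f,x^*)$. Let $K\ge\max\{16,w_{d+1}\cdots w_{n-1}\}$. If $\theta_0$ is sufficiently small and $\|x^0-x^*\|\le\theta_0^4$, then Algorithm 1.1 is well defined and converges to a point $z\in S$, with*
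$$\|x^i-z\|\le\theta_0^{2B^i}\quad\text{for each }i\ge0 .$$
*Each iteration uses at most (3.7) evaluations. If $\|x-x^*\|^L\le c\|f(x)\|$ near $x^*$, one may take $K=\max\{16,L\}$.*

*Proof.* Condition (3.2) holds for $i=0$. Assume that it holds for $i$. We show successively for $k=d+1,\dots,n$ that $|y_k(x^{i+1})|\le\theta_i^{3B}$.

Given this bound for the smaller indices, Proposition 2.2(i) and $\rho_d\equiv0$ yield
$$\rho_{k-1}(x^{i+1}_{<k})\lesssim\theta_i^{3B},\qquad\|x^{i+1}_{<k}-z_{<k}\|\lesssim\theta_i^{3B}.$$
As $B\ge2$, the call in Step 1 of Algorithm 1.1 is legal, and Lemma 3.1 gives the bound for $k$. Hence (3.2) holds for $i+1$.

Consequently $\|x^i-z\|\lesssim\theta_i^3$ for all $i$, which gives the stated estimate for small $\theta_0$. The other assertions follow from Lemma 3.2 and Proposition 2.2(iii). □

Neither the adapted data nor a good initial point has to be supplied.

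**Corollary 3.4.** (i) *There is a method that has order greater than one on every analytic $f:I^n\to\mathbb R^m$ with $S\ne\emptyset$.*

(ii) *For $2\le s\le n$ and $L\ge16$, there is a method whose order on every $f\in\mathcal F(m,n,s,L)$ is at least*
$$\exp\big(c_s(\log\log L/\log L)^{s-1}\big),$$
*where $c_s>0$ depends only on $s$.*

*Both methods use only values of $\phi$.*

*Proof.* (i) If the center of $I^n$ is a zero, output it. Otherwise $f\not\equiv0$. Enumerate the countably many tuples $(\pi,K,x^0,\theta_0)$ of rational data for which $K\ge\max\{16,w_{d+1}\cdots w_{n-1}\}$, $\theta_0\le\frac12$, and the closed ball of radius $2\theta_0$ about $x^0$ lies in $I^n$.

Run Algorithm 1.1 with each tuple in turn. Abandon a trial if an operation is undefined, if a point leaves $I^n$, or if one of the tests
$$\|f(x^i)\|\le\theta_i,\qquad\|x^{i+1}-x^i\|\le\theta_i$$
fails. The output is always the latest accepted iterate.

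By Theorem 3.3, some trial would never be abandoned. Hence, after finitely many evaluations, the method stays in one trial forever. Whether or not its data are adapted, the tests force $x^i\to z\in S$ with $\|x^i-z\|\le2\theta_0^{B^i}$. If $N$ denotes the bound (3.7) for this trial, the order is at least $B^{1/(N+1)}>1$.

(ii) Near some of its points, $S$ is an analytic manifold of dimension $n-s$, and hence a Lipschitz graph over $n-s$ of the coordinates. Choose $x^*$ on this graph with those coordinates rational, and freeze them. On the resulting $s$-dimensional slice, $\|x-x^*\|\lesssim\mathrm d(x,S)$ near $x^*$. By (1.2), the last assertion of Theorem 3.3 applies to the restriction of $f$ to the slice.

Now proceed as in (i), enumerating also the rational coordinate slices of dimension $s$, and always taking $K=L$. In the final trial, $\log B\ge(\log\log L)/s$, and (3.7) holds with $s$ in place of $n$. The bound $B^{1/(N+1)}$ gives the assertion. □

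## 4. Optimality of the order of convergence

Given a method, we construct a difficult system while answering its requests for evaluations, which we call *queries*. We first work in dimension $s\ge2$. The notation of this section is independent of that of sections 2 and 3.

Fix a large integer $P$, and put
$$T:=\lceil(\log P)^{s-1}\rceil,\qquad p_i:=(8TP)^{s-i}\quad(1\le i\le s).$$
Let $\|\cdot\|_\infty$ be the supremum norm on $\{x\in\mathbb C^s\mid \mathrm d(x,I^s)<1\}$. All functions below are holomorphic on this set and real at real points. By Cauchy's estimate, such a function $g$ is Lipschitz on $I^s$ with modulus $\|g\|_\infty$.

Consider functions $u_1,\dots,u_s$ and $a_1,\dots,a_{s-1}$ with
$$\|u_i-x_i\|_\infty\le\frac1{2s},\qquad\|a_i\|_\infty\le\frac1{2s}. \tag{4.1}$$
Define $F=(F_1,\dots,F_s)$ by
$$F_s:=u_s,\qquad F_i:=u_i^{p_i}+a_iG_i,\qquad G_i:=\sum_{j>i}F_j^2\quad(i<s). \tag{4.2}$$
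Constants implied by $\lesssim$ now depend only on $s$ and $P$.

The map $x\mapsto x-u(x)$ is a contraction of the closed ball of radius $\frac12$. Thus $u$ has a zero $x^*$, and $\|u(x)\|\ge\frac12\|x-x^*\|$ on $I^s$. From (4.2),
$$|u_i|^{p_i}\lesssim\|(F_i,\dots,F_s)\|\quad\text{on }I^s. \tag{4.3}$$
Hence $x^*$ is the only zero of $F$ in $I^s$, and
$$\|x-x^*\|^{p_1}\lesssim\|F(x)\|\quad\text{on }I^s. \tag{4.4}$$

For a finite list $Q$ of points in $I^s$, put
$$W_Q(x):=\prod_{q\in Q}\Big(\frac1{9s}\sum_{l=1}^s(x_l-q_l)^2\Big).$$
Then $\|W_Q\|_\infty\le1$, and the $1$-jet of $W_Q$ vanishes at each point of $Q$. From now on, $Q$ is the list of all queries answered so far. For $A\subset I^s$, let $\mathcal P_i(A,\gamma)$ be the statement
$$W_Q\ge\gamma\quad\text{on}\quad\{x\in A\mid|u_i(x)|\le\gamma\}.$$
It implies that every past query $q\in A$ satisfies $|u_i(q)|>\gamma$.

Put $T_i:=T$ for $i<s$ and $T_s:=1$, and define
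$$E_i:=17T_i^2,\qquad m_i:=\Big\lfloor\frac{\log P}{\log E_i}\Big\rfloor,\qquad N_i:=m_{i+1}\cdots m_s.$$
Thus $N_s=1$. For large $P$ we have $1\le N_i\le T_i$, and
$$\frac{\log E_1}{N_1}\le C\Big(\frac{\log\log P}{\log P}\Big)^{s-1}, \tag{4.5}$$
where $C$ depends only on $s$.

The next lemma describes a *round of level $i$*. In it we assume that (4.1) holds throughout. The size bounds in the lemma will ensure this when we apply it.

**Lemma 4.1.** *Let $\gamma>0$ be sufficiently small in terms of $s$ and $P$, and suppose that $\mathcal P_i(A,\gamma)$ holds. Then the next $N_i$ queries can be answered, while modifying only the $u_j,a_j$ with $j\ge i$, so that afterwards:*

(i) *all answers given so far agree with the $1$-jets of $F$;*

(ii) *$\mathcal P_i(A,\gamma^{E_i})$ holds.*

*The round makes at most $2sT$ modifications, each of norm at most $\gamma$. The function $u_i$ is modified once, by at most $\gamma/2$.*

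*Proof.* We use downward induction on $i$. Put
$$A_0:=\{x\in A\mid|u_i(x)|\le\gamma\},\qquad A':=\{x\in I^s\mid\mathrm d(x,A_0)\le\gamma/2\}.$$
On $A'$ we have $W_Q\ge\gamma/2$ and $|u_i|\le2\gamma$.

If $i=s$, receive one query and postpone its answer to the end of the round. If $i<s$, note that $\mathcal P_{i+1}(A',\gamma/2)$ holds, and play $m_{i+1}$ successive rounds of level $i+1$ with the set $A'$. In both cases there are $N_i\le T_i$ new queries, and $u_i$ has not changed.

Call a new query *near* if it belongs to $A'$. Call all other queries, old or new, *far*. If $i<s$, every near query satisfies $|u_{i+1}(q)|>(\gamma/2)^P$, because $E_{i+1}^{m_{i+1}}\le P$. By (4.3),
$$\gamma^{2Pp_{i+1}}\lesssim G_i(q)\quad\text{for each near }q. \tag{4.6}$$

*Moving $u_i$.* Let $W$ be the product of the factors belonging to the far queries. New far queries have distance at least $\gamma/2$ from $A_0$. Hence, for small $\gamma$,
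$$W\ge\chi:=\gamma^{3T_i+1}\quad\text{on }A_0 .$$
Choose $\lambda\in[0,\gamma/2]$ such that
$$|u_i(q)+\lambda W(q)|\ge\frac{\chi\gamma}{16T_i} \tag{4.7}$$
for each near $q$ with $W(q)\ge\chi/2$. This is possible because each such $q$ excludes an interval of length at most $\gamma/(4T_i)$. Put $\tilde u_i:=u_i+\lambda W$.

Let $x\in A$ satisfy $|\tilde u_i(x)|\le\gamma^{E_i}$. Then $x\in A_0$. Consider a near query $q$. If $W(q)<\chi/2$, then $\|x-q\|\ge\chi/2$, since $W$ is $1$-Lipschitz. Otherwise (4.7) gives $\|x-q\|\ge\chi\gamma/(64T_i)$, since $\tilde u_i$ is $2$-Lipschitz. In either case $\|x-q\|\ge\gamma^{3T_i+3}$. The product over all queries is therefore at least
$$\chi\,\gamma^{(6T_i+7)T_i}\ge\gamma^{17T_i^2}$$
at $x$. Thus (ii) holds once $u_i$ is replaced by $\tilde u_i$.

If $i=s$, this replacement preserves the $1$-jet of $F$ at every answered query, since all of them are far. We answer the postponed query from the new $F$, and the round ends.

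*Preserving the answers when $i<s$.* Let $R_j(X)$ be the remainder of $X^j$ on division by $\prod_{q\text{ near}}(X-u_i(q))^2$. Define the polynomial
$$V(Y):=\frac1Y\Big(1-\prod_{q\text{ near}}\Big(1-\frac Y{G_i(q)}\Big)^2\Big).$$
At each near query, $R_j(u_i)$ has the same $1$-jet as $u_i^j$, and $G_iV(G_i)$ has the same $1$-jet as the constant $1$. Along with replacing $u_i$ by $\tilde u_i$, we replace $a_i$ by $a_i+\Delta$, where
$$\Delta:=-V(G_i)\sum_{l=1}^{p_i}\binom{p_i}{l}\lambda^lW^lR_{p_i-l}(u_i).$$

The resulting change in $F_i$ is $\tilde u_i^{p_i}-u_i^{p_i}+\Delta G_i$. Its $1$-jet vanishes at the near queries by the binomial theorem. It vanishes at the far queries because the change is divisible by $W$. The components $F_j$ with $j>i$ do not change. By (4.2), the $1$-jets of those with $j<i$ are then also preserved at all queries. This proves (i).

It remains to bound $\Delta$. Since $|u_i(q)|\le2\gamma$ for near $q$, rescaling gives $R_j(X)=\gamma^j\tilde R_j(X/\gamma)$, where $\tilde R_j$ has degree less than $2T$ and bounded coefficients. Hence $\|R_j(u_i)\|_\infty\lesssim\gamma^{j-2T}$. By (4.6), $\|V(G_i)\|_\infty\lesssim\gamma^{-4TPp_{i+1}}$. As $p_i=8TPp_{i+1}$, we obtain
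$$\|\Delta\|_\infty\lesssim\gamma^{p_i-2T-4TPp_{i+1}}\le\gamma^2 .$$
Thus $\|\Delta\|_\infty\le\gamma$ for small $\gamma$.

Finally, the round contains at most $sT$ rounds of all levels, including itself. Each has parameter at most $\gamma$ and makes at most two modifications of its own. □

**Proposition 4.2.** *Let $2\le s\le n$ and $m\ge1$, and let $L$ be sufficiently large in terms of $s$. For every method, there are $f\in\mathcal F(m,n,s,L)$ and $C>0$ such that*
$$\mathrm d(\hat x^N,S)\ge\exp(-C\nu^N)\quad\text{for each }N\ge1,$$
*where $\log\nu=C_s(\log\log L/\log L)^{s-1}$ and $C_s$ depends only on $s$.*

*Proof.* Take $P:=\lfloor L^{1/s^2}\rfloor$. For large $L$ we have $8T\le P$, and therefore
$$2p_1\cdots p_s\le 2P^{s(s-1)}\le L. \tag{4.8}$$
We shall use $f(x):=(\|F(x_{\le s})\|^2,0,\dots,0)$. By (4.4) and (4.8), this map belongs to $\mathcal F(m,n,s,L)$, and $S=\{x^*\}\times I^{n-s}$. An evaluation of $f$ is answered by one query to $F$. We also treat the first $s$ coordinates of each output as a query. Then $\hat x^N_{\le s}$ is among the first $2N$ queries.

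Start with $u_i=x_i$, $a_i=0$ and $Q$ empty. Then $\mathcal P_1(I^s,\gamma_0)$ holds for any small $\gamma_0$. Play infinitely many rounds of level $1$, with parameters $\gamma_k:=\gamma_0^{E_1^k}$ for $k\ge0$. The norms of all modifications sum to at most $4sT\gamma_0$. For small $\gamma_0$, condition (4.1) is thus preserved, and the functions $u_i,a_i$ converge uniformly.

The limit system $F$ agrees with every answer given. The method, run on the corresponding $f$, therefore makes exactly the queries used in the construction.

After $k$ rounds, $\mathcal P_1(I^s,\gamma_k)$ holds. The later changes in $u_1$ total at most $\frac12\sum_{j\ge k}\gamma_j\le\gamma_k$. Hence the zero $x^*$ of the limit system satisfies $|u_1(x^*)|\le\gamma_k$ for the function $u_1$ of that moment, and so $W_Q(x^*)\ge\gamma_k$. Every factor of $W_Q(x^*)$ is at most one. Each of the first $kN_1$ queries thus has distance at least $\gamma_k$ from $x^*$.

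Taking $k=\lceil2N/N_1\rceil$ gives
$$\log\frac1{\mathrm d(\hat x^N,S)}\le E_1\log\frac1{\gamma_0}\cdot\big(E_1^{2/N_1}\big)^N .$$
The assertion follows from (4.5) and the choice of $P$. □

**Theorem 4.3.** *For each $s\ge2$, there are positive constants $c_s,C_s,L_s$ such that, for all $n\ge s$, $m\ge1$ and $L\ge L_s$,*
$$c_s\Big(\frac{\log\log L}{\log L}\Big)^{s-1}\le\log\nu^*(m,n,s,L)\le C_s\Big(\frac{\log\log L}{\log L}\Big)^{s-1}.$$

*Proof.* The left inequality follows from Corollary 3.4(ii). The right one follows from Proposition 4.2, since $\|\hat x^N-z\|\ge\mathrm d(\hat x^N,S)$ for every $z\in S$. □

**Remark 4.4.** The same law holds for square systems in terms of the multiplicity. Suppose that the local algebra of $f$ at $x^*$ has finite dimension $\mu$. Then the $\mu$th power of the maximal ideal lies in the ideal generated by the components of $f$, so $\|x-x^*\|^\mu\le c\|f(x)\|$ near $x^*$. Theorem 3.3 therefore applies with $K=\max\{16,\mu\}$.

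Conversely, the components of (4.2) generate the ideal $(u_1^{p_1},\dots,u_s^{p_s})$. The zero of $F$ thus has multiplicity $p_1\cdots p_s\le L$. The proof of Proposition 4.2 preserves the $1$-jets of all components of $F$, so it applies equally to $f=F$ when $m=n=s$.

**Remark 4.5.** Under full row rank, [3, Theorem 3.3] gives any order $\nu\in(1,2]$ with one evaluation per iteration. Corollary 3.4(i) shows that, for analytic maps, some order greater than one survives the removal of that assumption. Proposition 4.2 shows that no fixed order $\nu>1$ survives it, for any deterministic method based on values of $f$ and $f'$.
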